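# Sharp Decay Rates for the Forward-Difference Gradient Method to Avoid Strict Local Maximizers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The gradient method with forward differences reaches stationarity on lower bounded $L$-smooth functions if its constant step size is small and its perturbation parameters $\sigma_k$ are square summable. This study shows that, from an open set of initial points, the limit can be the unique global *maximizer*. It also determines how fast $\sigma_k$ must decay to prevent this. Consider dimension $m\ge2$, a constant step size below $1/(L\sqrt m)$, and $\sigma_k=(k+1)^{-a}$. Strict local maximizers are avoided from almost every initial point, for all infinitely differentiable $L$-smooth objectives, if and only if $a\ge2/3$. For $L$-smooth objectives of Hölder order $r$, the exact condition is $a>1/(r-2)$ when $2<r\le2+\sqrt2$, and $a\ge r/(2r-2)$ when $2+\sqrt2<r\le4$. Under $L$-smoothness alone, no exponent suffices. The same thresholds hold for variable and diminishing non-summable step sizes when decay is measured against the accumulated step size.

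**KEYWORDS.** Inexact Gradient Method. Forward Differences. Avoidance of Local Maximizers.

**Paper topics** (Nonlinear Optimization, Derivative-Free Optimization)

## 1. Introduction

Derivatives are often unavailable in applications, and forward differences are a common substitute. Their error is controlled by a perturbation parameter $\sigma_k$, which is driven to zero in the hope of recovering the behavior of the exact gradient method. One basic feature of the exact method is descent: on an $L$-smooth function, with step sizes below $1/L$, it converges to a strict local maximizer only if it starts there. Forward differences destroy descent, so it is not evident that this feature survives.

Convergence to stationarity under gradient errors is classical [Bertsekas and Tsitsiklis, 2000]. Macedo and Bueno [2025] proved it for $L$-smooth functions that attain their minimum. They assumed square summable error tolerances for constant or variable step sizes, and summable tolerances for diminishing ones. Their experiment uses forward differences with $\sigma_k=1/(k^2+1)$, whose error is at most $L\sqrt m\,\sigma_k/2$ [Berahas et al., 2022]. These results do not say which stationary points are reached.

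The main tool for that question is stable manifold theory. It applies to strict saddles, that is, stationary points where the Hessian has a negative eigenvalue. Lee et al. [2019] showed that the exact method almost always avoids them, and Muşat and Boumal [2026] developed a version for time-dependent iterations. The closest work is by Flokas et al. [2019]. They proved that forward differences avoid strict saddles of twice continuously differentiable $L$-smooth functions when the constant step size is below $1/(L\sqrt m)$ and $\sigma_k$ decays geometrically. None of these theorems covers a maximizer at which the Hessian vanishes or does not exist. On the negative side, Ziyin et al. [2022] showed that stochastic gradients can lead to local maxima. Li [2026] and Li and Hu [2026] constructed nonsmooth functions whose non-minimizing critical points attract subgradient iterates.

This study determines when stationarity can be strengthened to the exclusion of strict local maximizers. Let $m\ge2$, let the step size be constant and below $1/(L\sqrt m)$, and let $\sigma_k=(k+1)^{-a}$. Exclusion holds for every $L$-smooth objective of Hölder order $r$ and almost every initial point exactly in the following cases.

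| Hölder order | Exact condition |
|---|---|
| $r=2$ (Lipschitz gradient) | no $a$ suffices |
| $2<r\le2+\sqrt2$ | $a>1/(r-2)$ |
| $2+\sqrt2<r\le4$ | $a\ge r/(2r-2)$ |
| $4\le r\le\infty$ | $a\ge2/3$ |

In particular, square summability is insufficient even for infinitely differentiable functions. For non-increasing $\sigma_k$, the right summability exponent is $3/2$. Necessity follows from two explicit constructions. Sufficiency follows from a volume argument that needs neither a nonzero Hessian nor a Łojasiewicz inequality.

Section 2 collects preliminary facts, and Section 3 describes the method. Section 4 proves the results, Section 5 applies them to the parameters of Macedo and Bueno [2025], and Section 6 concludes.

## 2. Mathematical Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and "null" refers to Lebesgue measure. The positive constants $c$ and $C$ may change from line to line. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

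**Definition (Hölder Order).** A function is $L$-smooth if its gradient is $L$-Lipschitz. For real $r\ge2$, write $r=n+\alpha$ with $n\in\mathbb N$ and $0<\alpha\le1$. The class $\mathcal H^r$ consists of the $n$ times differentiable functions whose $n$-th derivatives are locally $\alpha$-Hölder. The class $\mathcal H^\infty$ consists of the infinitely differentiable functions.

Thus $\mathcal H^2=C^{1,1}_{\rm loc}$ and $\mathcal H^4=C^{3,1}_{\rm loc}$, and the classes shrink as $r$ grows. A function that is positively homogeneous of degree $r$ and infinitely differentiable away from the origin belongs to $\mathcal H^r$. For $2<r\le4$, put
$$\theta=r-2,\qquad \nu=\theta/r.$$

The estimates in the next lemma are of a known type, going back to Fefferman and Phong [1978]; see MacDonald [2023] for Hölder classes. A proof is included for completeness.

**Lemma 2.1 (Curvature of Non-Negative Functions).** *Let $2<r\le4$, let $f\in\mathcal H^r$ be non-negative near $z_\star$, and put $\lambda(z)=\|\nabla^2f(z)\|+f(z)^\nu$. There is a ball $B_0$ centered at $z_\star$ such that, for all $x,z\in B_0$ and $\epsilon>0$,*
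$$\nabla^2f(z)\succeq-C_0f(z)^\nu I,\tag{1}$$
$$\|\nabla^2f(x)-\nabla^2f(z)\|\le\epsilon\lambda(z)+C_\epsilon\|x-z\|^\theta,\tag{2}$$
*with constants independent of $x$ and $z$.*

*Proof.* Suppose that $f\ge0$ within distance $3d$ of $z_\star$, and let $B_0$ have radius $d$. For a unit vector $v$, put $g(s)=f(z+sv)$. Let $p(s)=g'(0)s$ if $r\le3$, and $p(s)=g'(0)s+g'''(0)s^3/6$ otherwise. Since $g(\pm s)\ge0$, Taylor's formula gives
$$|p(s)|\le f(z)+\tfrac12g''(0)s^2+Cs^r,\qquad 0<s\le2d.\tag{3}$$
The right-hand side is therefore non-negative. Taking $s=cf(z)^{1/r}$, or $s\to0$ if $f(z)=0$, proves (1).

For $r\le3$, (2) follows from the definition of $\mathcal H^r$. For $r>3$, use $g'''(0)s^3=p(2s)-2p(s)$ and $f(z)\le\lambda(z)^{r/\theta}$. Applying (3) with $s=c\lambda(z)^{1/\theta}$, or $s\to0$ if $\lambda(z)=0$, gives $|g'''(0)|\le C\lambda(z)^{1-1/\theta}$. By polarization, all third derivatives at $z$ obey such a bound. Hence
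$$\|\nabla^2f(x)-\nabla^2f(z)\|\le C\lambda(z)^{1-1/\theta}\|x-z\|+C\|x-z\|^\theta,$$
and Young's inequality gives (2). □

## 3. Forward-Difference Gradient Method (FDGM)

To minimize $F:\mathbb R^m\to\mathbb R$, the FDGM performs the updates
$$z_{k+1}=T_k(z_k):=z_k-t_k\overline\nabla_{\sigma_k}F(z_k),\qquad \overline\nabla_\sigma F(z)=\sum_{i=1}^m\frac{F(z+\sigma e_i)-F(z)}{\sigma}\,e_i.\tag{4}$$
The parameters are fixed in advance, and it is assumed throughout that
$$0<t_k\le\bar t,\qquad \tau_k:=1+\sum_{i<k}t_i\to\infty,\qquad 0<\sigma_k\to0.$$
This includes constant, variable, and diminishing step sizes.

**Definition (Decay Exponent).** The sequence $(\sigma_k)$ has decay exponent $a>0$ if
$$c\,\tau_k^{-a}\le\sigma_k\le C\tau_k^{-a},\qquad |\sigma_k/\sigma_{k+1}-1|\le Ct_k/\tau_k,\qquad\forall k\in\mathbb N_0.\tag{5}$$

Examples are $\sigma_k=\tau_k^{-a}$ and, when $\inf_kt_k>0$, $\sigma_k=(k+1)^{-a}$. Comparison with an integral shows that $\sum_kt_k\tau_k^{-s}<\infty$ for $s>1$.

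A map is called *nonsingular* if preimages of null sets are null. The following criteria are standard in the avoidance literature; compare Flokas et al. [2019] and Muşat and Boumal [2025].

**Lemma 3.1 (Nonsingularity).** *Let $F$ be $L$-smooth. Every $T_k$ is nonsingular if $\bar t<1/(L\sqrt m)$. For given $F$ and $(\sigma_k)$, the same holds for all but countably many constant step sizes.*

*Proof.* Each row of $D\overline\nabla_\sigma F$ has norm at most $L$. Hence $\|T_k(x)-T_k(z)\|\ge(1-\bar tL\sqrt m)\|x-z\|$, which proves the first claim. For fixed $k$, each point lies in at most $m$ of the sets $Z_t=\{\det(I-tD\overline\nabla_{\sigma_k}F)=0\}$. Only countably many of these sets can therefore have positive measure. Outside $Z_t$, the map $T_k$ is a local diffeomorphism. □

For strict local maximizers, there is no difference between limits and limit points.

**Lemma 3.2 (Limit Points).** *Let $F$ be $L$-smooth, $\bar t\le1/L$, and $\sum_kt_k\sigma_k^2<\infty$. If a strict local maximizer $z_\star$ is a limit point of $(z_k)$, then $z_k\to z_\star$.*

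*Proof.* The quadratic upper bound for $L$-smooth functions gives
$$F(z_{k+1})\le F(z_k)-\tfrac12t_k\|\nabla F(z_k)\|^2+Ct_k\sigma_k^2.$$
Thus $F(z_k)\to F(z_\star)$ and $\sum_kt_k\|\nabla F(z_k)\|^2<\infty$, so $z_{k+1}-z_k\to0$. If $(z_k)$ did not converge, every small sphere about $z_\star$ would contain a limit point. Its value would be $F(z_\star)$, contradicting strictness. □

The next lemma describes one iteration near a maximizer.

**Lemma 3.3 (Volume and Descent Estimates).** *Let $2<r\le4$, let $z_\star$ be a local maximizer of $F\in\mathcal H^r$, and put $f=F(z_\star)-F$. There are an open ball $B\subset B_0$ centered at $z_\star$ and an index $k_0$ such that, for $k\ge k_0$, the map $T_k$ is injective on $B$ and*
$$\log|\det DT_k(z)|\ge t_k\left[c\lambda(z)-Cf(z)^\nu-C\sigma_k^\theta\right],\qquad\forall z\in B.\tag{6}$$
*If also $z^+=T_k(z)\in B$, then*
$$f(z^+)\ge f(z)+\frac{\|z^+-z\|^2}{4t_k}-Ct_k\sigma_k^2\left(\lambda(z)+\sigma_k^\theta\right)^2.\tag{7}$$

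*Proof.* Write $H=\nabla^2f(z)$ and $DT_k(z)=I+t_kJ$. The $i$-th row of $J$ is the average of the $i$-th row of $\nabla^2f$ over $[z,z+\sigma_ke_i]$. Hence
$$\|J-H\|\le\sqrt m\max_{\|x-z\|\le\sigma_k}\|\nabla^2f(x)-H\|.\tag{8}$$
Put $\Delta=2C_0f(z)^\nu+\|J-H\|$. By continuity, $B$ and $k_0$ can be chosen so that the points $x$ in (8) lie in $B_0$ and $\bar t\Delta\le1/2$. Then (1) gives $v^TDT_k(z)v\ge\|v\|^2/2$ on the convex set $B$, which proves injectivity.

By (1), the largest eigenvalue of $H$ is at least $\|H\|-2C_0f(z)^\nu$. All singular values of $I+t_kJ$ are thus at least $1-t_k\Delta$, and the largest is at least $1+t_k\|H\|-t_k\Delta\ge(1+t_k\|H\|)(1-t_k\Delta)$. Since $t_k\|H\|$ is bounded,
$$\log|\det DT_k(z)|\ge c\,t_k\|H\|-2mt_k\Delta.$$
Using (8) and (2) with a small $\epsilon$ yields (6).

Let $d=z^+-z=t_k(\nabla f(z)+e)$, where $e$ is the differencing error. By (2), $\|e\|\le C\sigma_k(\lambda(z)+\sigma_k^\theta)$. As $\nabla^2f\succeq-I/(2\bar t)$ on $B$,
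$$f(z^+)-f(z)\ge\frac{\|d\|^2}{t_k}-e^Td-\frac{\|d\|^2}{4\bar t}\ge\frac{\|d\|^2}{4t_k}-\frac{t_k}2\|e\|^2.$$
This proves (7). □

The counterexamples are first built near the origin and for late iterations.

**Definition (Trap and Attracting Maximum).** A function $f$ with $f(0)=0$, positive on a punctured neighborhood of $0$, is a *trap* if the following holds. For every $\epsilon>0$ there are an index $n$ and a nonempty open set $U$ such that every sequence
$$z_{k+1}=z_k+t_k\overline\nabla_{\sigma_k}f(z_k),\qquad k\ge n,\quad z_n\in U,\tag{9}$$
tends to $0$ and satisfies $\|z_k\|+\sigma_k<\epsilon$.

A function $F$ has an *attracting maximum* if it is non-negative and compactly supported, the origin is its only global maximizer, and the FDGM converges to the origin from a nonempty open set of initial points $z_0$.

**Lemma 3.4 (Localization).** *There is a constant $C_m$, depending only on $m$, with the following property. If $f\in\mathcal H^r$ is a trap and $\nabla f$ is $(L/C_m)$-Lipschitz near $0$, then some $L$-smooth $F\in\mathcal H^r$ has an attracting maximum and equals $F(0)-f$ near $0$.*

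*Proof.* Put $\ell=L/C_m$. For small $\epsilon$, one has $0<f\le2\ell\epsilon^2$ and $\|\nabla f\|\le2\ell\epsilon$ on $0<\|z\|\le2\epsilon$. Define
$$F(z)=\chi(\|z\|/\epsilon)\left(3\ell\epsilon^2-f(z)\right).$$
The origin is its only global maximizer, and the product rule shows that it is $C_m\ell$-smooth for a suitable $C_m$. The sequences (9) satisfy (4) for this $F$.

Each $T_k$ differs from the identity by a bounded continuous map, so it is surjective by Brouwer's fixed point theorem. The preimage of $U$ under $T_{n-1}\circ\dots\circ T_0$ is therefore open and nonempty. □

## 4. Convergence Analysis

Three ranges of the decay exponent are treated: slow, intermediate, and fast. A maximizer can attract an open set in the first two ranges, but not in the third.

For $m\ge2$, let $\mathbf 1$ be the vector of ones, $P=I-\mathbf 1\mathbf 1^T/m$, and $\kappa=m/(m-1)\in(1,2]$. Both constructions use
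$$u=\mathbf 1^Tz,\qquad w=Pz,\qquad y=\kappa\|w\|^2.$$
If $w^{(i)}$ is the $i$-th component of $w$, replacing $z$ by $z+\sigma e_i$ has the effect
$$(u,y)\longmapsto\left(u+\sigma,\;y+2\kappa\sigma w^{(i)}+\sigma^2\right).\tag{10}$$

### 4.1. Slow Decay

Consider the quartic form
$$Q(z)=4u^4-29u^2y+56y^2.$$
It is positive for $z\ne0$ because $29^2<4\cdot4\cdot56$. Its forward differences have a stable zero that slides to the origin as $\sigma_k\to0$. The proof divides the iterates by $\sigma_k$; Li [2026] and Li and Hu [2026] use an analogous rescaling by the step size.

**Theorem 4.1 (Attraction under Slow Decay).** *Let $m\ge2$, $L>0$, and $2\le r\le4$. If $(\sigma_k)$ has decay exponent $a$ with $a(r-2)\le1$, then some $L$-smooth $F\in\mathcal H^r$ has an attracting maximum. Near the origin, $F=F(0)-AQ^{r/4}$ for a constant $A>0$. For $r=4$, one has $F\in\mathcal H^\infty$.*

*Proof.* Let $\zeta_\star=\mathbf 1/m$. Then $(u,y)=(1,0)$ at $\zeta_\star$ and $(u,y)=(2,1)$ at each $\zeta_\star+e_i$. Direct calculation gives
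$$Q(\zeta_\star)=Q(\zeta_\star+e_i)=4,\qquad\nabla Q(\zeta_\star)=16\cdot\mathbf 1,\qquad\nabla Q(\zeta_\star+e_i)=12\cdot\mathbf 1-8\kappa Pe_i.$$
Consequently, $V=\overline\nabla_1(Q^{r/4})$ satisfies $V(\zeta_\star)=0$ and $DV(\zeta_\star)=-M$, where $M$ is a positive multiple of the positive definite matrix $\mathbf 1\mathbf 1^T+2\kappa P$. Let $\mu$ be the smallest eigenvalue of $M$. Choose $d>0$ such that $\|V(\zeta)+M(\zeta-\zeta_\star)\|\le\mu d/2$ whenever $\|\zeta-\zeta_\star\|\le d$.

Take $f=AQ^{r/4}$ and $\zeta_k=z_k/\sigma_k$. By homogeneity, (9) becomes
$$\zeta_{k+1}=\frac{\sigma_k}{\sigma_{k+1}}\left(\zeta_k+s_kV(\zeta_k)\right),\qquad s_k=At_k\sigma_k^{r-2}.$$
If $\|\zeta_k-\zeta_\star\|\le d$ and $s_k\|M\|\le1$, then (5) gives
$$\|\zeta_{k+1}-\zeta_\star\|\le(1-\mu s_k/2)\,d+C_1t_k/\tau_k,$$
with $C_1$ independent of $A$. The ball of radius $d$ about $\zeta_\star$ is thus preserved whenever
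$$At_k\sigma_k^{r-2}\|M\|\le1\qquad\text{and}\qquad A\tau_k\sigma_k^{r-2}\ge2C_1/(\mu d).$$
Both conditions hold for all large $k$ if $r=2$ and $A$ is small, or if $r>2$ and $A$ is large. Then $z_k=O(\sigma_k)$, so $f$ is a trap.

For $r=2$, the Lipschitz constant of $\nabla f$ is proportional to $A$. For $r>2$, the Hessian of $f$ tends to zero at the origin. Lemma 3.4 applies in both cases. □

### 4.2. Intermediate Decay

The second construction alternates ridges and valleys. Informally, a ridge of unit curvature creates an error of size $\sigma$, which pushes the iterates up a slope of size $\sigma$. Crossing the ridge takes time $1/\sigma$ and magnifies transversal deviations exponentially. For $r=4$, a valley lying $\sigma$ below the maximum can have curvature $\sqrt\sigma$, so it undoes this magnification in time $\sigma^{-3/2}$. That much time is available when $a<2/3$.

**Theorem 4.2 (Attraction under Intermediate Decay).** *Let $m\ge2$, $L>0$, and $2<r\le4$. If $(\sigma_k)$ has decay exponent $a$ with*
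$$\frac1{r-2}<a<\frac r{2r-2},$$
*then some $L$-smooth $F\in\mathcal H^r$ has an attracting maximum. For $r=4$, one has $F\in\mathcal H^\infty$.*

*Proof.* **Construction.** The upper bound on $a$ allows a choice of $\gamma$ and $\beta$ with
$$a<\gamma<\min\left\{1,\frac{(1-a)r}{r-2}\right\},\qquad0<\beta<\gamma-a.\tag{11}$$
Let $I_j=[-1/j,-1/(j+1))$, with midpoint $\bar u_j$. For $u<0$ and $\xi=-1/u$, define
$$v(u)=\xi^{-2}2^{-\xi},\qquad\eta(u)=\xi^{-3}2^{-(1-a)\xi},$$
$$\rho(u)=\sum_{j\ge4}2^{-\beta j}\chi\!\left(j^4(u-\bar u_j)\right),\qquad S(u)=\sum_{j\ge4}j^42^{-\gamma j}\chi\!\left(4j^4(u-\bar u_j)\right).$$
The $j$-th summands are supported in the middle third of $I_j$. Extend the four functions by zero for $u\ge0$. Put $h=\rho-\eta$. Let $\phi(u)=\int_u^0(S-v)$ for $u\le0$, and $\phi(u)=e^{-1/u}$ for $u>0$.

The exponential factors dominate all powers of $\xi$ and $j$. Hence $h$ and $\phi$ are infinitely differentiable, with all derivatives vanishing at $0$. Set
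$$f(z)=\phi(u)+h(u)\,y+y^{r/2}.$$
Then $f\in\mathcal H^r$, $f(0)=0$, and $\nabla^2f(0)=0$. If $r=4$, then $f\in\mathcal H^\infty$. By Lemma 3.4, it suffices to show that $f$ is a trap.

**Positivity.** If $u\ge0$ and $z\ne0$, then $f(z)>0$. For $u\in I_j$, the $(j+1)$-th summand of $S$ gives $\phi(u)\ge c2^{-\gamma j}-2^{-j}$. Moreover,
$$h(u)y+y^{r/2}\ge-\eta(u)^{r/(r-2)}\ge-2^{-j(1-a)r/(r-2)}.$$
By (11), $f(z)>0$ when $j$ is large.

**One iteration.** Put $K=20m$, $v_j=j^{-2}2^{-j}$, and $\eta_j=j^{-3}2^{-(1-a)j}$. For a sequence (9), call the index $k$ *$j$-admissible* if
$$u_k\in I_j,\qquad2^j/K\le\tau_k\le K2^j,\qquad\|w_k\|\le2^{-j}.$$
All estimates below are for large $j$ and are uniform over such indices. For the moment, drop the subscript $k$ from $u,w,y,\sigma$.

The parameter $\sigma$ is comparable to $2^{-aj}$. Since $a<1<a(r-2)$,
$$\|w\|=o(\sigma),\qquad\sigma^{r-2}=o(v_j),\qquad\sigma\eta_j=o(v_j),\qquad v_j=o(\eta_j).$$
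On $[u,u+\sigma]$, one has $v_j/3\le v\le v_j$ and $\eta_j/3\le\eta\le\eta_j$. By (10), the $i$-th component of $\overline\nabla_\sigma f(z_k)$ is
$$\frac1\sigma\int_u^{u+\sigma}(v-S)+h(u+\sigma)\left(\sigma+2\kappa w^{(i)}\right)+\omega+O\!\left(\sigma^{r-2}\|w\|\right),\tag{12}$$
where the term
$$\omega=\frac{h(u+\sigma)-h(u)}\sigma\,y+\frac{(y+\sigma^2)^{r/2}-y^{r/2}}\sigma=O(4^{-j}+\sigma^{r-1})=o(v_j)$$
does not depend on $i$.

Write $\rho_k=\rho(u+\sigma)$. If $S$ is nonzero somewhere on $[u,u+\sigma]$, then $|u+\sigma-\bar u_j|\le j^{-4}$, so $\rho_k=2^{-\beta j}$. By (11), it follows in all cases that $0\le S\le\sigma\rho_k/2$ on this interval. Summing (12) over $i$ and using $\sum_iw^{(i)}=0$ gives
$$mt_k\left(\tfrac14v_j+\tfrac12\sigma_k\rho_k\right)\le u_{k+1}-u_k\le mt_k\left(2v_j+\sigma_k\rho_k\right).\tag{13}$$
Applying $P$ removes the terms of (12) that do not depend on $i$. Thus $w_{k+1}=(1+2\kappa t_kh(u+\sigma))w_k+O(t_k\sigma^{r-2}\|w_k\|)$, and
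$$\|w_{k+1}\|\le\|w_k\|\exp\left(4t_k\rho_k-\tfrac12t_k\eta_j\right).\tag{14}$$

**One stage.** Say that stage $j$ begins at index $n$ if
$$0\le u_n+1/j<j^{-4},\qquad2^j/K\le\tau_n\le K2^{j-1},\qquad\|w_n\|\le2^{-j}.\tag{15}$$
Let $n'$ be the first later index that is not $j$-admissible. It exists because $\tau_k\to\infty$. The claim is that stage $j+1$ begins at $n'$.

By (13), the increments of $u_k$ for $n\le k<n'$ are positive and $o(j^{-4})$. Hence $u_{n'}-u_n\le j^{-2}$. The lower bound in (13) then gives $\tau_{n'}-\tau_n\le2^{j+2}/m$, so $\tau_{n'}\le K2^j$.

While $u_k+1/j<j^{-2}/4$, one has $\rho_k=0$, and $\|w_k\|$ does not increase. The first index $l$ with $u_l+1/j\ge j^{-2}/4$ therefore satisfies $l<n'$. Since $u_l-u_n\ge j^{-2}/5$, the upper bound in (13) yields
$$\tau_{n'}-\tau_n\ge\tau_l-\tau_n\ge\frac{2^j}{10m}=\frac{2^{j+1}}K.$$

If $\rho_k>0$, then $|u_k-\bar u_j|\le3j^{-4}$. The increments of $u_k$ at these indices add up to at most $7j^{-4}$, so (13) gives $\sum_{n\le k<n'}t_k\rho_k\le Cj^{-4}2^{aj}$. By (14),
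$$\|w_{n'}\|\le2^{-j}\exp\left(Cj^{-4}2^{aj}-K^{-1}j^{-3}2^{aj}\right)\le2^{-j-1}.$$
Admissibility can thus fail at $n'$ only because $u_{n'}$ has left $I_j$. The overshoot is $o(j^{-4})$, which proves the claim.

Finally, take $j$ large and let $n$ be the first index with $\tau_n\ge2^j$. The points $z_n$ satisfying (15) form a set with nonempty interior. Their sequences pass through all later stages and converge to $0$. Along them, $\|z_k\|+\sigma_k=O(1/j)$. Hence $f$ is a trap. □

### 4.3. Fast Decay

With $\bar r=\min\{r,4\}$, the remaining range is
$$a(\bar r-2)>1\qquad\text{and}\qquad a\ge\frac{\bar r}{2\bar r-2}.\tag{16}$$
For $2<r\le4$, this reads $2a>(1-\nu)/\nu$ and $a\ge1/(1+\nu)$. In particular, $a>1/2$.

The avoidance proof rests on a lemma about sequences. In its application, $E_j$ and $\Lambda_j$ are the total and the largest curvature met during the $j$-th dyadic period, and $R_j$ bounds the height that the errors can still supply.

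**Lemma 4.3 (Summability Lemma).** *Let $2<r\le4$ and assume (16). Let $(E_j)$ and $(\Lambda_j)$, $j\ge j_0\ge1$, be positive sequences with $\Lambda_j\to0$. Suppose that*
$$R_j:=\sum_{i\ge j}2^{-2ai}\Lambda_iE_i<\infty,\tag{17}$$
$$E_j\le C\Big(j+\sum_{i=j_0}^j2^iR_i^\nu\Big),\tag{18}$$
$$\Lambda_j\le C\left((R_jE_j)^\nu+2^{-j}E_j\right).\tag{19}$$
*Then $\sum_j2^jR_j^\nu<\infty$.*

*Proof.* Let $b=\liminf_j(-j^{-1}\log_2R_j)\ge0$. It suffices to prove $\nu b>1$, so suppose that $\nu b\le1$. Inequalities (18) and (19), together with the boundedness of $\Lambda_j$, give
$$E_j\le2^{(1-\nu b+o(1))j},\qquad\Lambda_j\le2^{(-\nu[(1+\nu)b-1]_++o(1))j}.$$
The last term of (19) is covered because $(1+\nu)b-1\le b$. Substituting in (17) and using $2a>1$ gives $b\ge2a-1+\nu b+\nu[(1+\nu)b-1]_+$. Equivalently,
$$2a\le\psi(b):=1+(1-\nu)b-\nu\,[(1+\nu)b-1]_+.$$
The function $\psi$ is affine between consecutive points among $0$, $1/(1+\nu)$, and $1/\nu$. At these points,
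$$\psi(0)=1<2a,\qquad\psi\Big(\frac1{1+\nu}\Big)=\frac2{1+\nu}\le2a,\qquad\psi\Big(\frac1\nu\Big)=\frac{1-\nu}\nu<2a.$$
The only possibility is $a=b=1/(1+\nu)$. In that case $1-\nu a=a$, and (16) gives $s:=(1-\nu)/(\nu+\nu^2)\in(0,1)$.

This case is excluded with a slowly varying envelope, a device borrowed from Tao [2001]. Fix $0<\epsilon<1-a$, so that $\epsilon<a$, and put
$$q_j=2^{aj}R_j,\qquad Y_j=\sup_{i\ge j_0}2^{-\epsilon|i-j|}q_i.$$
Since $q_j\le2^{o(j)}$, each $Y_j$ is finite. Also, $q_i\le Y_i\le2^{\epsilon|i-j|}Y_j$ and $Y_j\ge c2^{-\epsilon j}$. Using $2^iR_i^\nu=2^{ai}q_i^\nu$ in (18), and then $2^{-(1-a)j}\le CY_j^{\nu^2}$ in (19), one obtains
$$E_j\le C2^{aj}Y_j^\nu,\qquad\Lambda_j\le CY_j^{\nu+\nu^2}.$$
Therefore $2^{-aj}\Lambda_jE_j\le C\Lambda_j^{1-s}Y_j$, and (17) gives
$$q_j\le C\sum_{i\ge j}2^{-a(i-j)}\Lambda_i^{1-s}Y_i\le CY_j\sup_{i\ge j}\Lambda_i^{1-s}.$$
Thus there is $j_1$ such that $q_i\le Y_i/2$ for $i\ge j_1$. These indices contribute at most $Y_j/2$ to the supremum defining $Y_j$, which must then be attained at some $i<j_1$. Hence $q_j\le Y_j\le C2^{-\epsilon j}$, so $b\ge a+\epsilon$. This contradicts $b=a$. □

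**Theorem 4.4 (Avoidance under Fast Decay).** *Let $m\ge1$, $2<r\le\infty$, and $F\in\mathcal H^r$. Suppose that every $T_k$ is nonsingular and that $\sigma_k\le C\tau_k^{-a}$, where $a$ satisfies (16). If $N$ is a null set of local maximizers of $F$, then the initial points from which the FDGM converges to a point of $N$ form a null set.*

*Proof.* **Reduction.** One may assume $r\le4$. Every local maximum value is the maximum of $F$ over a closed ball with rational center and radius, so there are countably many such values. The local maximizers with a given value are covered by countably many of their balls from Lemma 3.3.

Fix one such ball $B$, its function $f$, and an index $n\ge k_0$. Put
$$\Phi_k=T_{k-1}\circ\dots\circ T_n,\qquad X=\{z:\Phi_k(z)\in B\text{ for all }k\ge n\},$$
where $\Phi_n$ is the identity. Let $X_N$ consist of the points of $X$ whose orbits converge to a zero of $f$ in $N\cap B$. By nonsingularity and countability, it suffices to show that $X_N$ is null.

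Each $\Phi_k$ is injective on $X$. The change of variables formula therefore gives, for every open set $U$,
$$\int_{X\cap\Phi_k^{-1}(U)}|\det D\Phi_k|\le\operatorname{vol}(U).\tag{20}$$
Let $\mathcal K_j=\{k:2^j\le\tau_k<2^{j+1}\}$ and $k_j=\min\mathcal K_j$ for $j\ge j_0$, where $2^{j_0}\ge\max\{2,2\bar t,\tau_n\}$. Apply (20) with $U=B$. By Markov's inequality and the Borel–Cantelli lemma, almost every $z\in X$ satisfies
$$|\det D\Phi_{k_j}(z)|\le2^j\quad\text{for all large }j.\tag{21}$$

**Estimates along an orbit.** Fix $z\in X_N$ satisfying (21), and let $z_k=\Phi_k(z)$. Constants may now depend on $z$. Define
$$\mu_k=\lambda(z_k)+\frac1{\tau_k},\qquad E_j=\sum_{k\in\mathcal K_j}t_k\mu_k,\qquad\Lambda_j=\max_{k\in\mathcal K_j}\mu_k.$$
Then $\Lambda_j\le C$ and $1/4\le E_j\le C2^j$. The quantity $R_j$ in (17) is thus finite and tends to zero. Since $a\theta>1$, one has $\sigma_k^\theta\le C/\tau_k$ and $\sum_kt_k\sigma_k^\theta<\infty$.

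Sum (7) from $k\in\mathcal K_j$ to infinity. Since $f(z_i)\to0$,
$$f(z_k)+\sum_{i\ge k}\frac{\|z_{i+1}-z_i\|^2}{4t_i}\le C\sum_{i\ge k}t_i\sigma_i^2\mu_i^2\le CR_j.$$
As $f\ge0$ on $B$, the Cauchy–Schwarz inequality gives
$$f(z_k)\le CR_j,\qquad\|z_k-z_l\|^2\le CR_j|\tau_k-\tau_l|,\qquad\forall k,l\in\mathcal K_j.\tag{22}$$

Summing (6) over $n\le k<k_{j+1}$ and using (21) and (22) proves (18). In particular, $E_j=o(2^j)$. The sequence $\mu_k$ converges because $z_k$ does, so its limit must be zero. Hence $\Lambda_j\to0$.

To verify (19), take $l\in\mathcal K_j$ with $\mu_l=\Lambda_j$. By (2) with $\epsilon=1$ and (22),
$$\Lambda_j\le2\mu_k+C\left(R_j|\tau_k-\tau_l|\right)^{\theta/2}+CR_j^\nu,\qquad\forall k\in\mathcal K_j.\tag{23}$$
Let $s_j=\min\{2^j,E_j^{2/r}R_j^{-\nu}\}$, which tends to infinity. For large $j$, the indices $k\in\mathcal K_j$ with $|\tau_k-\tau_l|\le s_j$ have total step size at least $s_j-\bar t\ge s_j/2$. One of them therefore satisfies
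$$\mu_k\le2E_j/s_j=2\max\left\{2^{-j}E_j,(R_jE_j)^\nu\right\}.$$
Moreover, $(R_js_j)^{\theta/2}\le(R_jE_j)^\nu$ and $R_j^\nu\le(4R_jE_j)^\nu$. Thus (23) gives (19). Finitely many indices $j$ are absorbed by enlarging the constants.

Lemma 4.3 and (22) now imply $\sum_kt_kf(z_k)^\nu<\infty$. By (6),
$$\inf_{k\ge n}|\det D\Phi_k(z)|>0.\tag{24}$$

**Conclusion.** For $M\in\mathbb N$, let $X_{N,M}$ consist of the points of $X_N$ at which the infimum in (24) is at least $1/M$. These sets cover $X_N$ up to a null set. For an open set $U\supset N$, the set $X_{N,M}$ is contained in the increasing union, over $l$, of
$$\bigcap_{k\ge l}\left\{z\in X:\Phi_k(z)\in U,\ |\det D\Phi_k(z)|\ge1/M\right\}.$$
By (20), each of these sets has measure at most $M\operatorname{vol}(U)$, and so does their union. Since $N$ is null, $\operatorname{vol}(U)$ can be made arbitrarily small. Thus every $X_{N,M}$ is null, and so is $X_N$. □

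Together, the three ranges give the main result.

**Theorem 4.5 (Sharp Decay Rate).** *Let $m\ge2$, $L>0$, $2\le r\le\infty$, and $a>0$.*

*(i) Suppose that (16) holds, $\sigma_k\le C\tau_k^{-a}$, and $\bar t<1/(L\sqrt m)$. For every $L$-smooth $F\in\mathcal H^r$ and almost every $z_0$, no limit point of the FDGM is a strict local maximizer.*

*(ii) Suppose that (16) fails and $(\sigma_k)$ has decay exponent $a$. Then, whatever the value of $\bar t$, some $L$-smooth $F\in\mathcal H^r$ has an attracting maximum.*

*Proof.* Each strict local maximizer is the only maximizer of $F$ in some ball with rational center and radius, so there are countably many of them. Under (16), $a>1/2$, which gives $\sum_kt_k\sigma_k^2<\infty$. Part (i) follows from Theorem 4.4 and Lemmas 3.1 and 3.2. For (ii), apply Theorem 4.1 or Theorem 4.2 with $\bar r$ in place of $r$. □

For $r>2$, the inequality $r/(2r-2)>1/(r-2)$ is equivalent to $r>2+\sqrt2$. This turns (16) into the table of Section 1.

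**Corollary 4.6 (Sharp Summability Exponent).** *Let $m\ge2$ and $p>0$, and fix a constant step size below $1/(L\sqrt m)$. The following statement holds if and only if $p\le3/2$: for every non-increasing $(\sigma_k)$ with $\sum_k\sigma_k^p<\infty$, every $L$-smooth $F\in\mathcal H^\infty$, and almost every $z_0$, no limit point of the FDGM is a strict local maximizer.*

*Proof.* If $p\le3/2$, then $(k+1)\sigma_k^p\le\sum_i\sigma_i^p$ gives $\sigma_k\le C\tau_k^{-2/3}$, and Theorem 4.5(i) applies. If $p>3/2$, apply Theorem 4.5(ii) to $\sigma_k=(k+1)^{-a}$ with $1/p<a<2/3$. □

## 5. Illustrative Example

The experiment of Macedo and Bueno [2025] uses $\sigma_k=1/(k^2+1)$, with either $t_k=0.99/L$ or $t_k=5/[L(k^{1/1.95}+1)]$. The decay exponents are $a=2$ and $a=78/19$, respectively.

For each choice and every $m\ge2$, Theorem 4.1 with $r=2$ gives an $L$-smooth function with an attracting maximum. In the plane, with coordinates $(x_1,x_2)$, it has the local form
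$$F=F(0)-A\sqrt{4(x_1+x_2)^4-29(x_1^2-x_2^2)^2+56(x_1-x_2)^4}.$$
This function attains its minimum and the error tolerances are summable, so the convergence theorems of that paper apply. The exact and inexact gradients do tend to zero. From an open set of initial points, however, the limit is the point with the largest objective value.

With the constant step size, the failure persists up to $r=5/2$, that is, for Hessians that are Hölder continuous with exponent $1/2$. For $r>5/2$, Theorem 4.4 excludes it whenever the maps $T_k$ are nonsingular. If $\sigma_k$ is replaced by the square summable sequence $(k+1)^{-3/5}$, Theorem 4.2 gives an infinitely differentiable example.

## 6. Conclusions and Future Research

The hypotheses that guarantee stationarity for the inexact gradient method allow convergence to a global maximizer from an open set, even when the errors come only from forward differences. In dimension at least two and for small step sizes, the decay exponents that exclude this were determined for every Hölder order $r\ge2$, including all endpoints.

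Several questions remain. The attracted open sets may be small, and their largest possible size was not studied. For objectives analytic near the maximizer, failure was shown for $a\le1/2$ and avoidance for $a\ge2/3$, leaving the exponents between them unsettled. The sharp rates in dimension one and for central differences were also not determined.
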